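# AN INDEX THEOREM FOR STRATEGIC EXPERIMENTATION

Claude

*Autonomous unpublished manuscript*

$N$ players divide their time between a safe arm and $K$ independent Brownian risky arms, each of which is either good or bad. An agenda may close risky arms as a function of the common belief, but nobody can be paid or compelled to experiment. This paper finds the highest payoff of a symmetric Markov equilibrium under any agenda. It is attained by opening only the arm with the highest index, where an arm's index depends only on its own belief and on the current equilibrium payoff. The result holds for every $N$ if $K=2$ or if the arms have the same parameters, and otherwise for $N$ above an explicit bound. With all arms open, the same payoff is obtained in the unique symmetric equilibrium when the parameters are the same, and approximately, in an $\varepsilon$-equilibrium, when they differ. As $N\to\infty$ the index converges to a Weitzman reservation value, and learning remains incomplete.

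KEYWORDS: Multi-agent multi-armed bandit, Gittins index, free-rider problem, Pandora's rule.

## 1. INTRODUCTION

THIS PAPER ASKS WHAT BECOMES of the Gittins index theorem when experimentation is carried out by self-interested players who observe one another. With one risky arm, the only question is how much they experiment. With several, one must also ask what they experiment on.

Bolton and Harris (1999), henceforth BH, solve the game with one risky arm. They close by asking for the best incentive-compatible pattern of experimentation when there are many arms, and for the best way to use arms that generate different information. I take up these questions together, for independent arms and symmetric stationary Markov equilibria. An *agenda* specifies which risky arms are open at each belief. It might be set by a regulator, a platform, or the players themselves. The safe arm is always open, so the temptation to free ride is never removed.

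The main result, Theorem 9, is that the best agenda is an index rule. The index of an arm is computed from the one-armed game. It equals the planner's Gittins index where players are willing to experiment full time. Elsewhere it also depends on the current equilibrium payoff, which summarizes all that matters about the other arms. The $K$-dimensional equilibrium problem reduces to an ordinary differential equation. The theorem requires either that the arms have the same parameters, or that $(N-1)\eta>K-2$, where $\eta>0$ measures the smallest option value among the arms. The inequality always holds if $K=2$, and it holds for any $K$ once $N$ is large.

The classical theorem does not apply because free riding makes the speed of learning depend on the payoff. This destroys the linearity on which the usual proofs rest. What survives is a concavity property, and the proof shows that this is enough.

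The best payoff is also an upper bound for the game in which all arms are always open. If the arms have the same parameters, that game has a unique symmetric equilibrium, which attains the bound. If they differ, the bound is approached by $\varepsilon$-equilibria in which arms are tested in small batches. I do not prove that exact equilibria attain it in that case, or that they exist.

In large populations the index becomes the reservation value of Weitzman (1979), while the planner's index tends to the arm's best possible payoff. Free riding therefore distorts the direction of experimentation as well as its amount, and neither distortion vanishes. In particular, the belief at which an arm is abandoned stays bounded away from zero. This corrects a claim that BH make about the one-armed game.

The single-agent theory is due to Gittins and Jones (1974) and, for diffusions, Karatzas (1984). The rearrangement argument below is borrowed from Weber (1992) and El Karoui and Karatzas (1994). Cohen and Treetanthiploet (2022) study a different nonlinear version of the theorem, with ambiguity about each arm. Among games, Keller, Rady, and Cripps (2005) and Keller and Rady (2020) have one risky arm. The closest paper is Klein (2013), with two players and two negatively correlated exponential arms. Hörner, Klein, and Rady (2022) and Barnea, Schlisselberg, and Mansour (2026) sustain cooperation through history-dependent punishments and through the withholding of information, respectively. Neither is available here. I know of no earlier index theorem for equilibrium experimentation.

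Sections 2 and 3 set out the game and the incentive constraints. Section 4 defines the index, and Section 5 builds the value function from it. Section 6 proves the main theorem. Section 7 treats the game with all arms open, and Section 8 large populations.

## 2. THE MANY-ARMED GAME

There are $N\ge2$ risk-neutral players with discount rate $r>0$. Arm 0 is safe, and its payoff is normalized to zero. Risky arm $k\in\{1,\dots,K\}$ has an unknown payoff $\mu_k\in\{l_k,h_k\}$, where $l_k<0<h_k$. The $\mu_k$ are common to all players and independent of one another. A player who gives a share $\alpha_k$ of her time to arm $k$ receives $\alpha_k\mu_k\,dt+\alpha_k^{1/2}\sigma_k\,dZ$, with Brownian noise that is independent across players and arms. All shares and payoffs are public. The arms are *alike* if $(l_k,h_k,\sigma_k)$ does not depend on $k$. Beliefs about such arms may still differ.

The state is the vector of posterior means $m\in\prod_k(l_k,h_k)$. Put $m_0=0$ and

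$$a_k(x)=\frac{(x-l_k)^2(h_k-x)^2}{2r\sigma_k^2}.$$

Let $\Xi_k$ be the total time given to arm $k$. By Lemma 1 of BH, the $m_k$ are orthogonal continuous martingales with $d\langle m_k\rangle=2r\,\Xi_k\,a_k(m_k)\,dt$. A *play* is any such process, together with progressively measurable shares for the players. A player's payoff is $E\int_0^\infty re^{-rt}\alpha\cdot m\,dt$. The log-odds of each arm have bounded drift and volatility, so the state never reaches the boundary.

An *agenda* is a Borel map assigning to each $m$ a set of open arms that includes arm 0. Under *open access* every arm is always open. As in BH, equilibrium is defined through the Bellman equation. For a function $u$, put $v_k=a_k\,\partial_{kk}u$ and $v_0=0$.

DEFINITION 1: A *symmetric equilibrium* under a given agenda consists of a Borel allocation $\xi(m)$ over the open arms and a bounded nonnegative function $u\in W^{2,p}_{\rm loc}$, for some $p>K$, such that almost everywhere

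$$u=\max_\alpha\big\{\alpha\cdot m+(\alpha+(N-1)\xi)\cdot v\big\},\tag{1}$$

where $\alpha$ ranges over allocations to the open arms and the maximum is attained at $\alpha=\xi$.

Section 6 also checks directly, from every initial belief, that the equilibrium constructed there is immune to history-dependent deviations.

## 3. BEST RESPONSES

Put

$$f(x,U)=\max\Big\{-x,\ \frac{U-x}{N}\Big\}.$$

The first term is the larger in the *partial region* $U<-(N-1)x$. Its complement is the *full region*.

LEMMA 2: *In any symmetric equilibrium, the following hold almost everywhere.*

(i) *If $u>0$, some risky arm satisfies $v_k\ge f(m_k,u)$.*

(ii) *Under open access, every risky arm satisfies $m_k+v_k\le m^*+f(m^*,u)$, where $m^*=\max_{j\ge1}m_j$.*

Thus $f$ is the least value of information at which an arm can be kept in use.

PROOF: Let $M\ge0$ be the maximum of $m_j+v_j$ over the open arms. Every arm in use attains it, so (1) gives $u=NM-(N-1)\,\xi\cdot m$.

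For (i), let $k$ have the lowest mean among the arms in use. If the safe arm is in use, then $M=0$ and $\xi\cdot m<0$. So $k$ is risky in any case. Now $v_k=M-m_k\ge-m_k$, and $Nv_k=u+(N-1)\xi\cdot m-Nm_k\ge u-m_k$.

For (ii), either $M=0$, or the safe arm is unused and $NM\le u+(N-1)m^*$. *Q.E.D.*

## 4. THE EQUILIBRIUM INDEX

Fix a risky arm and drop its subscript. Define $\gamma>0$ by $\gamma(1+\gamma)=2r\sigma^2/(N(h-l)^2)$, and put

$$\zeta(x)=(x-l)^{-\gamma}(h-x)^{1+\gamma},\qquad G(x)=x-\frac{\zeta(x)}{\zeta'(x)}.$$

Then $Na\zeta''=\zeta$, $x<G(x)<h$, and $G'=(G-x)^2/(Na)$. The function $G$ is the planner's Gittins index.

For $C>0$, let $w_C$ be the solution on $(l,h)$ of

$$a(x)w''=f(x,w)\tag{2}$$

that equals $x+C\zeta(x)$ on $[0,h)$. Call these the *curves* of the arm. Each is strictly convex and tends to $h$ at $h$. Its slope is below 1, and tends to $-\infty$ at $l$ because $\int_l^0|q|/a(q)\,dq=\infty$. Since $f$ is nondecreasing in $U$, raising $C$ strictly raises the curve and strictly lowers its slope.

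The minimum of $w_C$ is negative for small $C$ and positive for large $C$. So exactly one curve, with parameter $C_\dagger$, has minimum zero, attained at a point $\underline c<0$. Let $u_\dagger$ equal this curve to the right of $\underline c$ and zero to the left. By equation (10) of BH, $u_\dagger$ is the equilibrium payoff of the one-armed game and $\underline c$ is its cutoff. Put

$$\eta=u_\dagger(0)/h>0.$$

By Lemma 10 of BH, $u_\dagger$ is at least the single-agent value. Hence $\eta$ is bounded away from zero uniformly in $N$.

Let $D(x,U)$ be the slope of the curve through $(x,U)$. Let $S'$ be the open set of points on curves at which $D>-1$. Its vertical sections are intervals. Let $S\subset S'$ be the set on which $C\ge C_\dagger$ and $D\ge0$.

DEFINITION 3: On $S'$, put $I=U-D/\partial_UD$. The *equilibrium index* of a pair $(x,U)$ with $U\ge u_\dagger(x)$ is $I(x,U)$ if the pair lies in $S$, and $U$ otherwise.

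Thus $D=|\partial_UD|\,(I-U)$: moving up a curve draws the payoff toward the index.

The index is nearly explicit. From a point of $S'$, the quantity $w(q)+(N-1)q$ increases along the curve. Let $c=c(x,U)\ge x$ be the first point at which the curve is in the full region.

LEMMA 4: *On $S'$, the function $D$ is concave in $U$, and*

$$\partial_UD=-\frac1{G(c)-x},\qquad I=G(c)-\int_x^c\frac{|q|}{a(q)}\,(G(c)-q)\,dq.\tag{3}$$

*The functions $D$, $\partial_UD$ and $I$ are locally Lipschitz, and smooth up to the boundary in each of the two regions. On $S$ we have $\partial_xI>0$, $\partial_UI\le0$, and*

$$\omega:=\frac{-D\,\partial_UI}{\partial_xI}\le\frac1{1+(N-1)\eta}.\tag{4}$$

PROOF: In the full region $c=x$ and $D=(G-U)/(G-x)$. So $I=G(x)$ and $\omega=0$.

In the partial region $x<c<0$. The curve has slope $d=1+Nc/(G(c)-c)$ at $c$, and

$$U=-(N-1)c+d\,(x-c)+\int_x^c\frac{|q|}{a(q)}(q-x)\,dq.$$

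Write $G$ for $G(c)$. Differentiating with respect to $c$, and using the formula for $G'$, gives

$$\frac{\partial U}{\partial c}=-(N-1+d)\,\frac{G-x}{G-c}<0.$$

Hence $c$ is smooth and decreasing in $U$. The logarithmic derivative of this expression in $x$ is $\partial_UD$, which gives the first formula in (3). Concavity follows because $G$ is increasing.

Now $I=U+D\,(G-x)$. Along a curve its derivative is

$$\dot I=\partial_xI+D\,\partial_UI=\frac{|x|\,(G-x)}{a(x)}>0,$$

which gives the second formula in (3). Also $\partial_UI=D\,G'(c)\,\partial_Uc$, which is nonpositive on $S$. Hence $\partial_xI>0$ there.

Finally, on $S$ we have $0\le D\le d$ and $|x|\ge|c|$. Since $x<c<G<h$, we also have $a(x)/a(c)\le(G-x)^2/(G-c)^2$. Therefore

$$\frac{-D\,\partial_UI}{\dot I}=\frac{D^2\,(G-c)^3\,a(x)}{N|x|\,(N-1+d)\,(G-x)^2\,a(c)}\le\frac{d^2}{(1-d)(N-1+d)}.$$

Convexity of the curve gives $d\le w'(0)\le1-w(0)/h\le1-\eta$. The ratio is thus at most $1/((N-1)\eta)$, which is equivalent to (4). *Q.E.D.*

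## 5. THE MANY-ARMED VALUE

The rest of the paper maintains the following hypothesis.

CONDITION A: *Either the arms are alike, or $(N-1)\min_k\eta_k>K-2$.*

### 5.1. *The Schedule*

A *route* is a Lipschitz path $x(t)$ with nondecreasing coordinates. A number $U$ is *carried* along a route by solving

$$dU=\sum_kD_k(x_k,U)\,dx_k.\tag{5}$$

Write $\Lambda(U)$ for the terminal value along route $\Lambda$. It is defined provided that the moving arms remain in their sets $S'_k$.

Given $m$, construct a particular route, the *schedule*, as follows. Arms with $m_k\le\underline c_k$ do not move. The others start at $x_k=\underline c_k$ with $U=0$, so that each has index zero. They move so as to keep a common index $\theta$, and arm $k$ stops when it reaches $m_k$. Define $V(m)$ to be the terminal value of $U$.

If the arms are alike, the moving arms simply advance together at unit speed. Otherwise, put $\varphi_j=1/\partial_xI_j$ and $\chi_j=-\partial_UI_j/\partial_xI_j$, so that $\omega_j=D_j\chi_j$. With sums taken over the moving arms, set

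$$\dot x_k=\varphi_k\Big(1-\sum_{j\ne k}\omega_j\Big)+\chi_k\sum_{j\ne k}D_j\varphi_j,\qquad\dot U=\sum_jD_j\varphi_j,\qquad\dot\theta=1-\sum_j\omega_j.\tag{6}$$

Substitution shows that $\dot U=\sum_kD_k\dot x_k$ and $\dot x_k=\varphi_k\dot\theta+\chi_k\dot U$. So (5) holds and the indices stay equal. By (4) and Condition A, any $K-1$ of the $\omega_j$ have a sum bounded below 1. Hence all speeds $\dot x_k$ are positive, and $\dot\theta$ is bounded away from zero whenever fewer than $K$ arms are moving.

In both cases the moving arms remain in $S_k$. Indeed, if one of them has $D_k=0$, then $\theta=U$ and all of them do, so that $\dot U=0$ and $\dot D_k>0$. Also $\dot U\ge D_k\dot x_k$, so an arm can only pass to higher curves.

Each arm leaves the partial region at most once and stops once. The schedule therefore consists of finitely many smooth pieces. For $m$ in a compact set, its speeds are bounded above and away from zero.

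By construction, $u_{\dagger k}(m_k)\le V(m)\le\max_jh_j$ for all $k$. Moreover $V(m)=0$ exactly when $m_k\le\underline c_k$ for all $k$. Say that arm $k$ *leads* at $m$ if it has the highest equilibrium index at $(m_k,V(m))$.

### 5.2. *Two Properties of Routes*

The first property is that it is best to make the steps with the highest indices last.

LEMMA 5: *Suppose that, as $U$ is carried along $\Lambda$, the moving arms have a common and nondecreasing index. Put $P=\exp\int_\Lambda\sum_k\partial_UD_k\,dx_k$. Then, for any route $\tilde\Lambda$ with the same endpoints,*

$$\tilde\Lambda(\tilde U)\le\Lambda(U)+P\,(\tilde U-U)$$

*whenever the left side is defined.*

PROOF: Let $\rho_k(y)$ and $\theta_k(y)$ be the values of $-\partial_UD_k$ and $I_k$ when arm $k$ passes $y$ along $\Lambda$. By concavity, $D_k(y,U')\le\rho_k(y)(\theta_k(y)-U')$, with equality along $\Lambda$.

Parametrize any route by $\nu=\sum_k\int\rho_k\,dx_k$. This runs over the same interval $[0,\bar\nu]$ for all routes, and $P=e^{-\bar\nu}$. Comparison with the linear equation gives

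$$\tilde\Lambda(\tilde U)\le P\tilde U+\sum_k\int_{\tilde\Lambda}e^{\nu-\bar\nu}\,\theta_k\,\rho_k\,dx_k,$$

with equality for $(\Lambda,U)$. The weight $e^{\nu-\bar\nu}$ is increasing. The last term is therefore largest when the $\theta_k$ are met in increasing order, as they are along $\Lambda$. *Q.E.D.*

The second is that, among arms with equal indices, the order of short steps hardly matters.

LEMMA 6: *Suppose that the arms in a set $J$ have $(x_k,U)\in S_k$ and a common index $\theta$. Take two routes from $x$, of length $O(\delta)$, that move only these arms and have the same endpoint. They carry $U$ to values that differ by $O(\delta^3)$, uniformly on compact sets.*

PROOF: Put $\rho_k(y)=-\partial_UD_k(y,U)$ and $\epsilon_k(y)=\rho_k(y)(I_k(y,U)-\theta)$. Along either route, $\epsilon_k=O(\delta)$ and

$$D_k(y,U')=\rho_k(y)(\theta-U')+\epsilon_k(y)+O(\delta^2).$$

The terminal value is therefore

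$$\theta+(U-\theta)\exp\Big(-\sum_k\int\rho_k\Big)+\sum_k\int\epsilon_k+O(\delta^3),$$

and the integrals depend only on the endpoints. *Q.E.D.*

### 5.3. *The Equation Satisfied by $V$*

Let $\Delta_k(m)$ be the essential upper limit at $m$ of $f(m_k,V)-a_k\partial_{kk}V$.

THEOREM 7: *The function $V$ is Lipschitz and lies in $W^{2,p}_{\rm loc}$ for all finite $p$. It is independent of $m_k$ for $m_k\le\underline c_k$, and strictly increasing in $m_k$ thereafter. Almost everywhere,*

$$a_k\,\partial_{kk}V\le f(m_k,V)\quad\text{for all }k,\tag{7}$$

*and where $V>0$ equality holds exactly for the leaders. The functions $\Delta_k$ are locally bounded, and $\Delta_k(m)=0$ whenever $V(m)>0$ and $k$ leads at $m$.*

PROOF: For $m_k\le\underline c_k$ the schedule does not depend on $m_k$, and (7) is strict. So let $m_k\ge\underline c_k$. All estimates below, and the constant $L$, are uniform for $m$ in a compact set.

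Let $(x,U)$ be the position of the schedule when arm $k$ stops. Let $\Lambda$ be the remaining route and $\ell$ its length, and define $P$ as in Lemma 5. Thus $V(m)=\Lambda(U)$. Obtain $m'$ from $m$ by raising $m_k$ by a small $\delta>0$. Let $\hat U$ be the result of carrying $U$ through this step of arm $k$ alone. By (2),

$$\hat U-U=D_k(m_k,U)\,\delta+\frac{f(m_k,U)}{2a_k(m_k)}\,\delta^2+O(\delta^3).\tag{8}$$

I claim that

$$\Lambda(\hat U)-O(\delta^3)\le V(m')\le V(m)+P(\hat U-U)+O(\delta^3).\tag{9}$$

The schedules of $m$ and $m'$ agree up to $(x,U)$. That of $m'$ then moves a distance $O(\delta)$ to the position $(x',U')$ at which arm $k$ stops. Let $\Sigma$ be the route of the other arms over this stretch, and $\Lambda'$ their remaining route. By Lemma 6, arm $k$ may be moved first at a cost of $O(\delta^3)$. Hence

$$V(m')=\Lambda'(\Sigma(\hat U))+O(\delta^3).$$

If the arms are alike, $\Sigma$ followed by $\Lambda'$ is just $\Lambda$. The map $\Lambda(\cdot)$ is concave, because the $D_j$ are concave in $U$, and its derivative at $U$ is $P$. This proves (9) in that case.

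Otherwise, fewer than $K$ arms move along $\Lambda$ and $\Lambda'$, so Lemma 5 applies to both. Applied to $\Lambda$, it gives the upper bound in (9).

For the lower bound, let $x''$ be the first point of $\Lambda$ at which every arm other than $k$ has reached its position in $x'$. Since speeds are bounded away from zero, this occurs within a distance $O(\delta)$. Consider the route that goes straight from $x'$ to $x''$ and then follows $\Lambda$. By Lemma 5 applied to $\Lambda'$, it carries $U'$ to at most $V(m')$. By Lemma 6, it carries $U'$ to $\Lambda(\hat U)+O(\delta^3)$. All the routes used stay within $O(\delta)$ of a schedule, so these values are defined. This proves (9).

Since the $\partial_UD_j$ are locally Lipschitz,

$$\Lambda(\hat U)\ge V(m)+P(\hat U-U)-L\ell\,(\hat U-U)^2.$$

With (8) and (9), this shows that

$$V(m')=V(m)+\delta\,PD_k(m_k,U)+O(\delta^2).$$

Apply this expansion to one step of length $2\delta$ and to two steps of length $\delta$. It follows that $\partial_kV=PD_k(m_k,U)$, and that this derivative is locally Lipschitz in $m_k$. It lies in $[0,1]$, and it vanishes only at $m_k=\underline c_k$. Wherever it is differentiable, the second-order terms give

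$$Pf(m_k,U)-L\ell\le a_k\,\partial_{kk}V\le Pf(m_k,U).\tag{10}$$

Now $f(m_k,U)>0$, $1-L\ell\le P\le1$ and $0\le V(m)-U\le L\ell$. Moreover $P<1$ if $\ell>0$. So (7) holds, with equality exactly when $\ell=0$, and the shortfall is $O(\ell)$. The Laplacian of $V$ is locally bounded, so $V\in W^{2,p}_{\rm loc}$ by the Calderón–Zygmund estimate.

It remains to relate $\ell$ to leadership when $V(m)>0$. If the arms are alike, the leaders are the arms with the highest mean, because $\partial_xI>0$ on $S$. In that case $m^*-m_k\le\ell\le K(m^*-m_k)$.

Otherwise, once arm $k$ has stopped, $\theta$ rises at a rate bounded away from zero. Meanwhile the index of arm $k$ does not rise as long as the arm remains in $S_k$, and afterwards it equals $U<\theta$. So $k$ leads exactly when $\ell=0$. Near a belief at which it leads, it remains in $S_k$, and $\ell$ is at most $L$ times the amount by which its index falls short of the highest. That amount is continuous in $m$. Hence $\Delta_k=0$ where $k$ leads. *Q.E.D.*

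## 6. THE BEST EQUILIBRIUM

The upper bound rests on a comparison principle.

LEMMA 8: *Let $u_1$ and $u_2$ be bounded nonnegative functions in $W^{2,p}_{\rm loc}$, with $p>K$. Suppose that at almost every point where $u_1>u_2$ there is a risky arm $k$ with*

$$a_k\,\partial_{kk}(u_1-u_2)\ge f(m_k,u_1)-f(m_k,u_2),$$

*and for which the left side is at least $|m_k|$ if $m_k<\underline c_k$. Then $u_1\le u_2$.*

PROOF: I use the maximum principle of Bony (1967). If $w\in W^{2,p}_{\rm loc}$, $p>K$, has a local maximum at a point, and the $\beta_k\ge0$ are bounded and measurable, then the essential lower limit of $\sum_k\beta_k\partial_{kk}w$ at that point is nonpositive.

Choose smooth functions $\psi_k\ge0$ that tend to infinity at $l_k$ and $h_k$, with $a_k\psi_k''$ bounded and $\psi_k''\le-1$ on $[\underline c_k,0]$. Logarithmic growth at the endpoints will do.

Suppose that $\sup(u_1-u_2)>\delta>0$. For small $\varepsilon$, the function $w=u_1-u_2-\varepsilon\sum_j\psi_j(m_j)$ has an interior maximum that exceeds $\delta$. Near it, select $k$ measurably as in the hypothesis. Then $a_k\partial_{kk}w$ is at least

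- $\delta/N-O(\varepsilon)$ if $m_k>0$;
- $\varepsilon a_k(m_k)$ if $\underline c_k\le m_k\le0$;
- $|\underline c_k|-O(\varepsilon)$ if $m_k<\underline c_k$.

For small $\varepsilon$ these bounds are uniformly positive, which contradicts Bony's principle. *Q.E.D.*

Put

$$\xi_k^*(m)=\min\Big\{1,\ \frac{V(m)}{(N-1)|m_k|}\Big\}\quad\text{if }m_k<0,$$

and $\xi^*_k(m)=1$ otherwise. This function is continuous. The *index agenda* opens the safe arm and one leader.

THEOREM 9: *Under Condition A, every symmetric equilibrium under every agenda has $u\le V$. Under the index agenda there is a symmetric equilibrium with $u=V$. In it, each player gives the share $\xi_k^*$ to the open risky arm $k$ and the rest of her time to the safe arm.*

Experimentation in this equilibrium stops only when every arm is at or below its own one-armed cutoff, so these cutoffs do not depend on which other arms exist. The intensity of experimentation does. By Theorem 7, better beliefs about an idle arm above its cutoff raise $V$, and so raise any interior share given to the arm in use. The encouragement effect of BH thus operates across arms.

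PROOF: For the first statement, apply Lemma 8 with $u_1=u$ and $u_2=V$. Its hypothesis follows from Lemma 2(i) and Theorem 7.

For the second, put

$$b_k=m_k+f(m_k,V)=\frac{\max\{0,\,V+(N-1)m_k\}}{N}.$$

Checking the two regions separately gives

$$b_k+(N-1)\,\xi_k^*\,f(m_k,V)=V,\qquad\xi_k^*b_k=b_k.\tag{11}$$

Almost everywhere on $\{V>0\}$, the open arm has $v_k=f(m_k,V)$. The maximand in (1) is then $V-(1-\alpha_k)b_k$. Its maximum is $V$, attained at $\alpha_k=\xi_k^*$. Almost everywhere on $\{V=0\}$ we have $v=0$ and every risky mean is negative, so the safe arm is optimal. *Q.E.D.*

The next lemma links $V$ to actual plays.

LEMMA 10: *Consider a play starting from $m$. Suppose that all players but one give the share $\lambda_k\xi_k^*$ to each risky arm $k$, where the weights $\lambda_k(t)\ge0$ sum to one. If the remaining player uses shares $\alpha_k(t)$, her payoff is at most*

$$V(m)+E\int_0^\infty re^{-rt}\sum_{k\ge1}(\alpha_k-\lambda_k)\,b_k\,dt.\tag{12}$$

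*If she does as the others do, and $\tau$ is the exit time from a compact set, her payoff is at least*

$$V(m)-N\,E\int_0^\tau re^{-rt}\sum_{k\ge1}\lambda_k\,\xi_k^*\,\Delta_k\,dt-L\,Ee^{-r\tau},\tag{13}$$

*where $L$ depends only on the $l_k$ and $h_k$.*

PROOF: Apply Itô's formula up to time $\tau$ to a mollification $V^\varepsilon$ of $V$. No mixed derivatives appear, because the $m_k$ are orthogonal. The terms $a_k\partial_{kk}V^\varepsilon$ are locally bounded uniformly in $\varepsilon$. At every point, their limit values lie between $f(m_k,V)-\Delta_k$ and $f(m_k,V)$. By (11),

$$\alpha\cdot m+\sum_k\Xi_k\,f(m_k,V)-V=\sum_k(\alpha_k-\lambda_k)b_k,$$

and this vanishes if $\alpha_k=\lambda_k\xi_k^*$. Fatou's lemma gives (13). Letting $\tau\to\infty$, it also gives (12). *Q.E.D.*

Under the index agenda, $\lambda$ is concentrated on the leaders and $\alpha_k\le\lambda_k$. (Tied leaders may share an instant.) So no deviation yields more than $V$. Since $\xi_k^*\Delta_k=0$ wherever $k$ leads, conforming yields exactly $V$.

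Conforming plays exist. Revise the open arm only at multiples of a short period, and take a weak limit as the period vanishes. The limit conforms because the $\xi_k^*$ are continuous and the set on which a given arm leads is closed.

## 7. OPEN ACCESS

Theorem 9 already bounds every equilibrium under open access. But the index strategy need not be such an equilibrium. Near a tie between arms with $b_j>b_k$, a player would rather use $j$ when the others use $k$. This cannot happen if the arms are alike.

THEOREM 11: *If the arms are alike then, for all $N$ and $K$, open access has a symmetric equilibrium that is unique up to null sets. Its payoff is $V$. Each player gives the share $\xi^*_k$ to the risky arm $k$ with the highest mean, and the rest of her time to the safe arm.*

PROOF: A leader $k$ has the highest mean, so $m_j+v_j\le b_j\le b_k$ for every risky $j$. Opening the other arms therefore does not disturb the equilibrium of Theorem 9. Likewise, the integrand in (12) remains nonpositive.

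Now let $u$ be the payoff of any equilibrium. Then $u\le V$. Almost everywhere on $\{V>u\}$, the leader $k$ has $m_k>\underline c_k$ and $a_k\partial_{kk}V=f(m_k,V)$. By Lemma 2(ii), it also has $a_k\partial_{kk}u\le f(m_k,u)$. Lemma 8 gives $V\le u$.

Almost everywhere on $\{V>0\}$ the leader is unique, and by Theorem 7 every other risky arm has $m_j+v_j<b_j\le b_k$. So no other risky arm is used, and (1) determines the leader's share. On $\{V=0\}$ only the safe arm is optimal. *Q.E.D.*

When the arms differ, the agenda can be replaced, approximately, by a convention that a batch of experiments is finished once it has been started.

THEOREM 12: *Under Condition A, fix $\varepsilon>0$ and a compact set of initial beliefs. There is a symmetric Markov strategy for the open-access game such that, from each of these beliefs, it generates a play with payoff at least $V-\varepsilon$, and no deviation from it yields more than $V+\varepsilon$.*

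PROOF: Let $z_k$ be the log-odds of arm $k$, and let $\delta$ be small. Call arm $k$ *parked* if $z_k\in[n\delta,n\delta+\delta^2]$ for some integer $n$. Obtain $\hat m$ from $m$ by rounding each $z_k$ down to a multiple of $\delta$. If some arms are not parked, select from among them one with the highest $\hat m_k$. If all are parked, select a leader at $\hat m$. Break ties by arm number. The strategy gives the share $\xi_k^*(m)$ to the selected arm $k$ and the rest to the safe arm.

Consider deviations first. If arm $j$ is not parked and $k$ is selected, then $b_j\le b_k+O(\delta)$. By (12), a deviator therefore gets at most

$$V+O(\delta)+\max_ih_i\,\sum_jE\int_0^\infty re^{-rt}\,\Xi_j\,1\{j\text{ parked}\}\,dt.$$

Let $F$ be a $\delta$-periodic function whose second derivative is $1-\delta$ on the parked intervals and $-\delta$ elsewhere. It can be chosen with $F$ and $F'$ of order $\delta^2$. The quadratic variation of $z_j$ grows at a constant multiple of $\Xi_j$, and its drift is bounded. Itô's formula for $F(z_j)$ thus shows that each expectation is $O(\delta)$.

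Conforming play is a succession of one-dimensional diffusions. First the unparked arms are run in turn until they are parked, which takes expected total experimentation $O(\delta^2)$. From then on, each selected arm is run until it reaches a neighboring parked interval. So the arm in use leads at some belief within $2\delta$, in log-odds, of the current one.

The function $\xi_k^*\Delta_k$ is upper semicontinuous and vanishes on the closed set where $k$ leads. Hence, for any fixed compact set, the integral in (13) tends to zero with $\delta$. The last term of (13) is made small, uniformly in $\delta$, by taking that set large. *Q.E.D.*

## 8. LARGE POPULATIONS

Fix the arms and $r$, and let $N\to\infty$. Condition A then holds eventually. Put

$$W_k(x)=h_k-\int_{\min\{x,0\}}^0\frac{|q|\,(h_k-q)}{a_k(q)}\,dq,\qquad W_k(l_k)=-\infty.$$

This is a reservation value in the sense of Weitzman (1979): the prize, less the expected opportunity cost of testing per success. It has a unique zero $c_k^\infty\in(l_k,0)$.

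Let $Y_1,\dots,Y_K$ be independent, with $\Pr(Y_k\le x)=(h_k-m_k)/(h_k-x)$ for $l_k\le x\le m_k$. Thus $Y_k$ is the infimum of the posterior mean of arm $k$ if that arm is observed forever. Put

$$V^\infty(m)=E\max\{0,\,W_1(Y_1),\dots,W_K(Y_K)\}.$$

THEOREM 13: *As $N\to\infty$:*

(i) *$I_k-W_k\to0$ uniformly on $S_k$, $\underline c_k\to c_k^\infty$, and $V\to V^\infty$ pointwise;*

(ii) *the payoffs of any sequence of symmetric open-access equilibria converge to $V^\infty(m)$, provided that either $m_k\le0$ for all $k$ or the $h_k$ are all equal.*

The planner's index $G_k$ tends to $h_k$. A large team would therefore start with the largest prize and would find the best arm. In the best equilibr, the arms are ranked by $W_k$ instead, and an arm is abandoned near $c_k^\infty$ however large the population is.

PROOF: Since $u_\dagger'\le1$, equation (2) gives $\int_{\underline c}^0|q|/a\,dq\le1$. So each $\underline c_k$ stays away from $l_k$. On $S_k$ we have $c=\max\{x,0\}+O(1/N)$, and $G_k\to h_k$ uniformly because $\gamma_k\to0$. By (3), $I_k-W_k\to0$ and

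$$D_k(x,U)=\frac{W_k(x)-U}{h_k-x}+o(1),\tag{14}$$

uniformly for $x\le m_k$. Since $I_k(\underline c_k,0)=0$, it follows that $\underline c_k\to c_k^\infty$.

Consider the linear equation $dU=\sum_k(W_k(x_k)-U)\,dx_k/(h_k-x_k)$, on routes from $x_k=\min\{m_k,c_k^\infty\}$ to $m$, starting from $U=0$. As in Lemma 5, the terminal value is largest on a *sorted* route, which meets the $W_k$ in increasing order. Its integrating factor is $\prod_k(h_k-m_k)/(h_k-x_k)$, so that value is $V^\infty(m)$. By (14), $\limsup V\le V^\infty$. The same bound holds for equilibrium payoffs, by Theorem 9.

For the reverse inequality, fix $x>l$ and write $x^+=\max\{x,0\}$. Suppose that a function $w$, with values in $[0,\max_jh_j]$, satisfies

$$Na\,w''\le w-q\ \text{ on }[x^+,h),\qquad a\,w''\le|q|+O(1/N)\ \text{ on }[x,x^+].\tag{15}$$

On the first interval, the Wronskian $(w-q)'\zeta-(w-q)\zeta'$ is nonincreasing. It cannot become negative, for then $w$ would tend to $-\infty$ at $h$. Hence $w+(G-q)w'\ge G$ at $q=x^+$. On the second interval, $w+(G(x^+)-q)w'$ has derivative $(G(x^+)-q)w''$. Integrating gives

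$$w'(x)\ge\frac{W(x)-w(x)}{h-x}-o(1),\tag{16}$$

locally uniformly in $x$ and uniformly in $w$.

By (7), $V$ satisfies (15) in each coordinate. Integrating (16) along a sorted route gives $\liminf V\ge V^\infty$, which proves (i).

By Lemma 2(ii), an open-access payoff $u$ satisfies (15) in coordinate $k$ on almost every line along which the other means are at most $x^+$. Since $u$ is continuously differentiable, (16) holds on every such line. If all $m_k\le0$, a sorted route uses only such lines. If the $h_k$ are equal, all arms with nonnegative means have the same $W_k$. They can then be raised last, and together at equal means, so the same is true. This proves (ii). *Q.E.D.*

Part (i) applies in particular when $K=1$. In the discussion and proof of their Theorem 12, BH assert that the equilibrium cutoff tends to the lowest belief, so that learning becomes complete. That assertion is incorrect. The Green's-function integral that they give for the limiting payoff diverges at its lower endpoint, and the limiting cutoff is the interior point $c^\infty$. The formal statement of their theorem is unaffected.

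## 9. CONCLUSION

For independent two-state Brownian arms, and under Condition A, the best symmetric equilibrium that any agenda can support has an index form. The index is built from the one-armed game, and the arms interact only through the current equilibrium payoff.

Three questions remain open. First, I do not know whether Condition A can be dropped. It is used to ensure that the schedule never has to reverse or restart an arm. Second, when arms differ, Theorem 12 gives only approximate equilibria under open access, and Theorem 13(ii) describes exact equilibria without proving that they exist. Third, the analysis does not cover asymmetric equilibria, correlated arms, or richer priors.
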